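# Lipschitz Safety-Critical Control from Unregularized Planar Range Scans under Strict Feasibility and a Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range scans are discontinuous and generate infinitely many safety constraints. A recent design of Wu et al. therefore regularizes the scan and replaces its constraints by finitely many with fixed normals, which yields a Lipschitz controller. We ask what happens to the Lipschitz constant when these two modifications are refined or removed, for stationary obstacles and exact measurements. In the plane, both can be removed. The quadratic program with one constraint per ray is Lipschitz for arbitrary closed obstacle sets, provided that it is uniformly strictly feasible and its speed stays below the cap set by the sensing range. For the modified planar controller with $n_L$ equally spaced normals, we find the exact threshold on the command speed for positions with a positive clearance beyond the enlarged safety distance. Below it, the worst-case Lipschitz constant over all obstacle sets is bounded in $n_L$. Above it, the constant grows linearly in $n_L$. In three or more dimensions, three point obstacles destroy both Lipschitz properties at arbitrarily low speeds, if the clearance is small. As an application, we obtain safe output-feedback control of a class of minimum-phase linear robots among arbitrary compact planar obstacles, given a fast velocity loop and a sufficient initial distance.

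## I. Introduction

A range sensor suggests a simple safety filter. For every ray, bound the velocity along that ray by a multiple of the measured clearance, and then project the velocity command onto the resulting set. This is a control barrier function quadratic program (QP) [2] with one constraint per measured point. When its output is tracked by an inner velocity loop, small-gain arguments prove safety if that loop is fast relative to the Lipschitz constant of the filter [1].

The difficulty is to show that this constant is finite. The scan jumps at occluding edges, a continuum of constraints can be active, and active normals can be arbitrarily close to parallel. The classical sufficient conditions, namely linear independence [3] or constant rank [5] of the active gradients, are then unavailable. Strict feasibility suffices for smooth QPs with one decision variable [6, Proposition 3.3]. It does not suffice in general [4], and counterexamples already exist with two decision variables [5, Example 3.11], [7, Example 2].

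Existing remedies change the program. References [8]–[10] reshape the feasible set with a positive basis, and [7] replaces it by an inscribed ball. The closest work is [1], which combines a positive basis with a regularized scan and proves closed-loop safety among separated convex obstacles. Among works that retain position-dependent normals, [11] studies a projection law with one half-space for each of finitely many separated convex obstacles, [12] builds safe corridors from point constraints, and [13] treats safety filters with infinitely many constraints. We know of no Lipschitz theorem for the unmodified scan QP.

The Lipschitz proof in [1] relies on the conditioning of the basis, which deteriorates as the basis is refined. It thus leaves open whether a finer basis requires a faster velocity loop, and whether the unmodified QP can be used at all. We answer these questions as follows, for stationary obstacles and exact scans.

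- *The unmodified planar QP is Lipschitz.* Under uniform strict feasibility and a speed bound, we give an explicit constant that is otherwise independent of the obstacles (Theorem 1). With the velocity loop of [1], this yields closed-loop safety without convexity or separation (Proposition 1 and Theorem 3).
- *The planar controller of [1] has an exact speed threshold.* At a positive clearance, its worst-case Lipschitz constant is bounded in the number of basis vectors below the threshold and grows linearly above it (Theorem 2). Under the obstacle assumption of [1] and explicit restrictions on the margin and speed, the bound extends to the whole safe set. One term in the threshold is caused by the regularization itself.
- *Both results are special to the plane* (Theorem 4).

The underlying observation is that two *active* scan constraints with nearly equal normals come from nearly equal obstacle points. They therefore move at nearly equal rates, which cancels their ill-conditioning. In the plane, pairs of constraints are all that must be controlled.

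*Notations:* We write $|\cdot|$ for the Euclidean and induced norms, $[a]^+=\max\{a,0\}$, $e_1,\ldots,e_n$ for the standard basis, and $*$ for convolution on $[0,\infty)$. Every controller below projects a command $v_c$ onto a convex set, and so is 1-Lipschitz in $v_c$. Its *Lipschitz constant* on a set of positions means the constant with respect to position, uniformly over $|v_c|\le\bar v_c$.

## II. Problem Formulation

*Obstacles:* The obstacle set $\mathcal O\subset\mathbb R^n$ is nonempty and closed, and $d(y)$ is its distance from the robot position $y$. For $y\notin\mathcal O$ and $o\in\mathcal O$, put $r_o=|o-y|$ and $l_o=(o-y)/r_o$. Then

$$\nabla_y r_o=-l_o,\qquad \frac{\partial l_o}{\partial y}=-\frac{I-l_ol_o^T}{r_o}.\tag{1}$$

Finite increments are controlled by the following identity for unit vectors $l,l'$:

$$|rl-r'l'|^2=(r-r')^2+rr'|l-l'|^2.\tag{2}$$

*Measurements and constants:* As in [1], the sensor returns

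$$r(y,l)=\min\big(\{\tau\ge0:y+\tau l\in\mathcal O\}\cup\{D_B\}\big),\qquad |l|=1.$$

Fix a gain $k>0$, a command bound $\bar v_c>0$, a safety distance $D$, and an enlarged distance $D_s$, with $0<D<D_s<D_B$. Define

$$m=D_s-D,\qquad V=k(D_B-D_s),\qquad \mathcal Y_\delta=\{y:d(y)\ge D_s+\delta\}.$$

We call $\delta$ the clearance. The safe set is $\mathcal Y_{-m}$.

*The direct controller:* Let $\rho_0(y,v_c)$ be the projection of $v_c$ onto

$$K(y)=\{\nu: l^T\nu\le k(r(y,l)-D_s)\ \text{for all } |l|=1\}.\tag{3}$$

An occluded or out-of-range point gives a weaker constraint than the reading on its ray. Hence $K(y)=\{\nu:F(y,\nu)\le0\}$, where

$$F=\max\Big\{|\nu|-V,\ \sup_{o\in\mathcal O}g_o\Big\},\qquad g_o(y,\nu)=l_o^T\nu-k(r_o-D_s).\tag{4}$$

In particular, the sensing range caps the speed at $V$.

*The positive-basis controller of [1]:* Let $a_1,\ldots,a_{n_L}$ be the rows of a normalized independent positive-spanning matrix with coefficient $c_A\in(0,1)$. Thus the $a_j$ are unit vectors, any $n$ of them are independent, and each unit vector $l$ is a positive combination of those with $a_j^Tl\ge c_A$. For $k_L>0$, put $\kappa=kk_L$. The regularized range is

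$$r_L(y,a)=\inf_{|l|=1}\{r(y,l)+k_L[c_A-a^Tl]^+\}.$$

The argument used for (4) gives

$$\beta_j:=k(r_L(y,a_j)-D_s)=\min\Big\{V,\ \min_{o\in\mathcal O}\beta_{j,o}\Big\},\qquad \beta_{j,o}=k(r_o-D_s)+\kappa[c_A-a_j^Tl_o]^+.\tag{5}$$

Let $\rho_s=-k[D_s-d]^+\underline l$, where $\underline l$ is the direction of the nearest obstacle point. Wherever we use $\rho_s$, either it vanishes or that point is unique. The controller $\rho(y,v_c)$ of [1] is the projection of $v_c$ onto

$$\{\nu: a_j^T\nu\le b_j,\ j=1,\ldots,n_L\},\qquad b_j=\max\{\beta_j,\ a_j^T\rho_s\}.\tag{6}$$

Since $\rho_s$ belongs to this set,

$$|\rho(y,v_c)|\le|v_c|+k[D_s-d(y)]^+.\tag{7}$$

*Objective:* Determine when $\rho_0$ is Lipschitz, and when the Lipschitz constant of $\rho$ stays bounded as the basis is refined.

The following assumptions are used only where stated. The first is the obstacle assumption of [1]. The second concerns a set $\mathcal Y$ of positions.

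**Assumption 1.** The set $\mathcal O$ is a finite union of nonempty closed convex sets at mutual distances at least $D_o>2D$.

**Assumption 2.** There are $s>0$ and $W\in[\bar v_c,V)$ such that, for every $y\in\mathcal Y$:

1. $d(y)\ge D$;
2. $F(y,\nu_0)\le-s$ for some $\nu_0$ with $|\nu_0|\le W$;
3. $|\rho_0(y,v_c)|\le W$ whenever $|v_c|\le\bar v_c$.

**Remark 1.** Assumption 2 imposes no rank condition. Every obstacle point on the curve $r=D_s+l^T\nu/k$ is active at $\nu$, so a whole arc can be active. Strict feasibility cannot simply be dropped: at a passage of width exactly $2D_s$, even two constraints produce the abrupt changes reported in [10, Section 4].

## III. Lipschitz Continuity in the Plane

Throughout this section, $n=2$. If $a,a'$ are unit vectors with $a\ne\pm a'$, then $a+a'$ and $a-a'$ form an orthogonal basis. Consequently,

$$|\xi|\le\frac{|(a+a')^T\xi|}{|a+a'|}+\frac{|(a-a')^T\xi|}{|a-a'|},\qquad \xi\in\mathbb R^2.\tag{8}$$

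We apply (8) to the velocity of the optimizer. Strict feasibility keeps the first denominator away from zero. The second denominator can be arbitrarily small, but its numerator will be comparably small.

### A. The Direct Controller

The next proposition describes the scope of Assumption 2. It is proved in Appendix A.

**Proposition 1.** Assumption 2 holds in each of the following cases.

(a) $\mathcal O$ is arbitrary, $\bar v_c<V$, and $\mathcal Y=\mathcal Y_\delta$ with $0<\delta<D_B-D_s$. One can take $s=k\delta$ and $W=\bar v_c$.

(b) Assumption 1 holds, $D_s<\min\{2D,D_o/2\}$, $\bar v_c+km<V$, and $\mathcal Y=\mathcal Y_{-m}$.

(c) $\mathcal O$ is compact, $D_s$ avoids a Lebesgue null set determined by $\mathcal O$, $\bar v_c<V$, $D$ is sufficiently close to $D_s$, and $\mathcal Y=\mathcal Y_{-m}$.

**Theorem 1.** Let $\mathcal O\subset\mathbb R^2$ be closed, and let Assumption 2 hold. On every line segment contained in $\mathcal Y$, the Lipschitz constant of $\rho_0$ is at most

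$$L_0=k+\frac{3W}{D}+\frac{W^2}{kD^2}+\frac{2W}{s}\Big(k+\frac WD\Big).\tag{9}$$

Moreover, $\rho_0$ is Lipschitz on all of $\mathcal Y$, with a constant depending only on $k,D,s,W,V$.

*Proof.* By (2), if $|y-y'|\le D/2$, $d(y)\ge D$, and $|\nu|\le V$, then

$$|F(y,\nu)-F(y',\nu)|\le(k+2V/D)|y-y'|.\tag{10}$$

Thus $\rho_0$ is continuous on $\mathcal Y$ by Lemma 1 in Appendix B. Fix $v_c$ and a unit-speed segment $y(t)$ in $\mathcal Y$, and write $\nu(t)=\rho_0(y(t),v_c)$.

*1) Finite obstacle sets.* Suppose that $\mathcal O$ is finite. Then $\nu(t)$ is continuous and semialgebraic, so it is continuously differentiable outside a finite set [17]. It suffices to bound $|\dot\nu|$ at the remaining interior times. The constraint $|\nu|\le V$ is inactive because $W<V$.

If no constraint is active, then $\dot\nu=0$. If only $g_o$ is active, then locally

$$\nu=v_c-[g_o(y,v_c)]^+l_o.$$

Here $[g_o(y,v_c)]^+=|v_c-\nu|\le2W$, so (1) gives $|\dot\nu|\le k+3W/D$.

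Now suppose that at least two points are active. Choose two, with directions $l_1,l_2$ and distances $r_1,r_2$. Activity means

$$r_i=D_s+l_i^T\nu/k,\qquad i=1,2.\tag{11}$$

The points are distinct, so (11) gives $l_1\ne l_2$. Each of the two constraint functions, evaluated along $(y(t),\nu(t))$, is nonpositive and vanishes at the time considered. Its derivative is therefore zero:

$$l_i^T\dot\nu=-q_i^T\dot y,\qquad q_i=kl_i-\frac{(I-l_il_i^T)\nu}{r_i}.\tag{12}$$

Strict feasibility gives $l_i^T(\nu-\nu_0)\ge s$. Adding these inequalities and using $|\nu-\nu_0|\le2W$ gives $|l_1+l_2|\ge s/W$. Hence

$$\frac{|q_1+q_2|}{|l_1+l_2|}\le\frac{2W}{s}\Big(k+\frac WD\Big).\tag{13}$$

For the difference, write

$$q_1-q_2=k(l_1-l_2)+\frac{(l_1l_1^T-l_2l_2^T)\nu}{r_1}+\frac{r_1-r_2}{r_1r_2}(I-l_2l_2^T)\nu.$$

The norm of $l_1l_1^T-l_2l_2^T$ is the sine of the angle between $l_1$ and $l_2$, which is at most $|l_1-l_2|$. By (11), $|r_1-r_2|\le W|l_1-l_2|/k$. Therefore

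$$\frac{|q_1-q_2|}{|l_1-l_2|}\le k+\frac WD+\frac{W^2}{kD^2}.\tag{14}$$

Combining (8) and (12)–(14) proves $|\dot\nu|\le L_0$.

*2) Arbitrary closed sets.* Along the segment, only obstacle points within distance $D_B$ of it affect $F$. They form a compact set. Replace $\mathcal O$ by a finite $\epsilon$-net of that set.

This can only decrease $F$, so the same $\nu_0$ and $s$ remain valid. By (2), the decrease is at most $(k+V/D)\epsilon$ for $|\nu|\le V$. Lemma 1 shows that the new optimizers converge to $\nu(t)$ uniformly on the segment as $\epsilon\to0$. Step 1 applies to them with $W+o(1)<V$ in place of $W$. Passing to the limit proves (9).

*3) The whole set $\mathcal Y$.* By (10) and Lemma 1, there is $\epsilon>0$, depending only on the listed constants, such that the closed $\epsilon$-neighborhood of each point of $\mathcal Y$ satisfies Assumption 2 with $D/2$, $s/2$, and $(W+V)/2$. Step 2 covers pairs of positions at distance at most $\epsilon$. For other pairs, the difference quotient is at most $2W/\epsilon$. ∎

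### B. The Positive-Basis Controller

We take the basis used in the simulation and experiment of [1]: for odd $n_L\ge5$,

$$\theta=2\pi/n_L,\qquad a_j=(\cos j\theta,\sin j\theta)^T,\qquad c_A=\cos\theta.\tag{15}$$

The speed threshold is

$$V_\delta=k\min\Big\{D_B-D_s,\ \sqrt{k_L^2+(k_L+\delta)^2}\Big\}.\tag{16}$$

For positions inside the safety margin, we need the following estimate, also proved in Appendix A.

**Proposition 2.** Let Assumption 1 hold. For unit vectors $a$, choose either

- $\beta(a)=k(r(y,a)-D_s)$, $\lambda=D$, and $\epsilon=0$; or
- $\beta(a)=k(r_L(y,a)-D_s)$, $\lambda=Dk_L/(D+k_L)$, and $\epsilon=\kappa(1-c_A)$.

Suppose that $D':=\min\{D+\lambda,\ D_o/2,\ (D+D_B)/2\}>D_s$. Put $s=k(D'-D_s)$ and $\nu_0=-k[D'-d]^+\underline l$. Then

$$a^T\nu_0\le\beta(a)-s+\epsilon\qquad\text{if } d\ge D,\tag{17}$$

$$a^T\rho_s\le\beta(a)-s(1-a^T\underline l)+\epsilon\qquad\text{if } D\le d<D_s.\tag{18}$$

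**Theorem 2.** Consider the planar controller $\rho$ with the basis (15), all other parameters being fixed.

(a) Let $0<\delta<D_B-D_s$. Let $\mathcal L(n_L)$ be the supremum, over closed obstacle sets, of the Lipschitz constant of $\rho$ on $\mathcal Y_\delta$. As $n_L\to\infty$,

$$\mathcal L(n_L)=O(1)\quad\text{if }\bar v_c<V_\delta,\qquad\qquad \mathcal L(n_L)=\Theta(n_L)\quad\text{if }\bar v_c>V_\delta.$$

(b) Suppose that Assumption 1 holds and

$$D_s<\frac{D_o}{2},\qquad m<\frac{Dk_L}{D+k_L},\qquad \bar v_c+km<V_{-m}.\tag{19}$$

Then the Lipschitz constant of $\rho$ on the safe set $\mathcal Y_{-m}$ is bounded independently of $n_L$.

*Proof.* The lower bound in (a) is proved in Section IV. Here we prove the upper bounds.

In case (b), set $\delta=-m$. The conditions (19) imply $D'>D_s$ in the second alternative of Proposition 2. In both cases, (7) gives $|\rho|\le W:=\bar v_c+k[-\delta]^+$. All constants below, including those in $O(\cdot)$, depend only on the fixed parameters.

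*1) Reduction to two active rows.* The hypotheses persist when $\delta$ is slightly decreased. In (b), this means decreasing $D$, on which the controller does not depend. As in Step 3 of Theorem 1, it therefore suffices to consider unit-speed segments $y(t)$ in $\mathcal Y_\delta$.

By (1) and (5), the $\beta_j$ are uniformly Lipschitz along such a segment. Where $d<D_s$, which occurs only in (b), the nearest convex obstacle is locally fixed. The displacement from a point to its projection onto a convex set is 1-Lipschitz, so (2) gives $|\dot{\underline l}|\le1/D$ there. Hence $\rho_s$ and the $b_j$ are also uniformly Lipschitz.

For fixed $n_L$, the function $\nu(t)=\rho(y(t),v_c)$ is Lipschitz, because projection onto a polyhedron with fixed normals is continuous and piecewise affine in its right-hand side. We may thus work at an interior time where all these functions are differentiable. As in (12), each active row satisfies

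$$a_j^T\dot\nu=\dot b_j.\tag{20}$$

With at most one active row, the formula for projection onto a half-plane gives $\dot\nu=O(1)$. Otherwise, label two active rows $1$ and $2$. Since $n_L$ is odd, $|a_1\pm a_2|\ge2\sin(\theta/4)$. Then (8) and (20) give $\dot\nu=O(n_L)$, without any restriction on $\bar v_c$.

It remains to improve this bound when $W<V_\delta$, and we may assume that $\theta$ is small.

*2) The rows are not nearly opposite.* In (a), the point $\nu_0=0$ satisfies every constraint with slack at least $k\delta$. In (b), (17) supplies a bounded $\nu_0$ with slack at least $s/2$ for small $\theta$. Thus $(a_1+a_2)^T(\nu-\nu_0)$ is bounded below by a positive constant, and so is $|a_1+a_2|$. By (8) and (20), it suffices to prove

$$\dot b_1-\dot b_2=O(|a_1-a_2|).\tag{21}$$

*3) An obstacle point for each active row.* Define

$$R_o=\kappa+k(r_o-D_s),\qquad q(a,l,r)=kl-\frac{\kappa(I-ll^T)a}{r}.$$

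Note that $R_o\ge k(k_L+\delta)>0$. We have $b_j=\beta_j$ when $d\ge D_s$, and (18) gives $b_j\le\beta_j+O(\theta^2)$ otherwise. Feasibility and (5) then imply $a_j^T(\nu+\kappa l_o)\le R_o+O(\theta^2)$ for all $j$ and $o$. Every direction is within angle $\theta/2$ of a row, so

$$|\nu+\kappa l_o|\le R_o+O(\theta^2)\qquad\text{for all }o\in\mathcal O.\tag{22}$$

We claim that each active row $j$ has an obstacle point, with data $l_j,r_j,R_j$, such that

$$a_j^T(\nu+\kappa l_j)\ge R_j-O(\theta^2),\qquad \dot b_j=-q(a_j,l_j,r_j)^T\dot y+O(\theta).\tag{23}$$

*3.1) The case $b_j=\beta_j$.* Since $b_j=a_j^T\nu<V$, we have $b_j=\beta_{j,o}$ for some $o$. Choose this point. The first part of (23) follows from $[c_A-a_j^Tl_o]^+\ge c_A-a_j^Tl_o$.

The functions satisfy $b_j\ge\beta_j$ and $\beta_j\le\beta_{j,o}$ at all times, with equality at the time considered. Hence $\dot b_j=\dot\beta_j$, and this number lies between the one-sided derivatives of $\beta_{j,o}$. If $a_j^Tl_o<c_A$, both derivatives equal $-q^T\dot y$. Otherwise each equals $-q^T\dot y$ or $-kl_o^T\dot y$, and these two values differ by at most $\kappa\sin\theta/r_o$. This proves the second part.

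*3.2) The case $b_j=a_j^T\rho_s>\beta_j$.* Here $d<D_s$, and (18) gives $|a_j-\underline l|=O(\theta)$. Choose the nearest obstacle point. The first part of (23) follows from

$$a_j^T\nu=b_j=k(d-D_s)\,a_j^T\underline l\ge k(d-D_s).$$

Using $\dot d=-\underline l^T\dot y$ and $\underline l^T\dot{\underline l}=0$, we also obtain

$$\dot b_j=-k(a_j^T\underline l)\,\underline l^T\dot y+k(d-D_s)(a_j-\underline l)^T\dot{\underline l}=-k\underline l^T\dot y+O(\theta).$$

Since $q(a_j,\underline l,d)=k\underline l+O(\theta)$, the claim follows.

*4) Nearby active rows have nearby obstacle points.* By (23), $R_j=O(1)$. Expanding $|\nu+\kappa l_j-R_ja_j|^2$ and using (22) and (23) gives

$$\nu+\kappa l_j=R_ja_j+O(\theta).\tag{24}$$

Solving (24) for $\nu$ and taking squared norms yields

$$2\kappa R_j\,a_j^Tl_j=\kappa^2+R_j^2-|\nu|^2+O(\theta)\ge V_\delta^2-W^2-O(\theta).$$

Thus $a_j^Tl_j\ge c>0$ for small $\theta$. This is where the second term of (16) is used.

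Put $\vartheta=|a_1-a_2|$, so that $\theta=O(\vartheta)$. Subtracting the two instances of (24) gives

$$\kappa(l_1-l_2)=(R_1-R_2)a_1+O(\vartheta).\tag{25}$$

Take the inner product with $l_1+l_2$, which is orthogonal to $l_1-l_2$. Replacing $a_1^Tl_2$ by $a_2^Tl_2+O(\vartheta)$, we find

$$(R_1-R_2)(a_1^Tl_1+a_2^Tl_2)=O(\vartheta).$$

Hence $r_1-r_2=(R_1-R_2)/k=O(\vartheta)$, and then $l_1-l_2=O(\vartheta)$ by (25). The function $q$ is Lipschitz for unit $a,l$ and $r\ge D_s+\delta>0$. The second part of (23) now gives (21). ∎

**Remark 2.** The small-gain condition of [1, Theorem 1] depends on the basis only through the Lipschitz constant on the safe set. Under Theorem 2(b), one velocity loop therefore satisfies it for all $n_L$. The experiment in [1] uses $k=0.75$, $k_L=4.5$, $D=0.6$, $D_s=0.9$, and $D_B=60$. For these values, (19) holds if $D_o>1.8$ m and $\bar v_c\le4.39$ m/s. The simulation in [1] has $\bar v_c=V$ and is not covered.

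### C. Closed-Loop Safety

We recall the velocity loop of [1, Proposition 3]. Let the robot be $\dot x=Ax+Bu$, $y=Cx$. Suppose that it is controllable and observable, that $C$ has full row rank, and that $AC^T=0$. Suppose also that it is right invertible and minimum phase, with a decoupling matrix of full row rank.

For each $\gamma>0$, that proposition provides a linear observer-based controller, driven by $y$ and a reference $v_*$, with the following property. For locally Lipschitz $v_*$, the error $\tilde v=\dot y-v_*$ satisfies

$$|\tilde v(t)|\le c_1e^{-c_2t}\big(\eta_0+|v_*(0)|\big)+(h*|\dot v_*|)(t).\tag{26}$$

Here $c_1,c_2>0$, and $\eta_0$ is the sum of the norms of the initial internal state and the initial observer error. The kernel $h$ is nonnegative, decays exponentially, and has integral $\gamma$.

**Theorem 3.** Consider this robot and velocity loop in the plane, with $v_*=\rho_0(y,v_c)$. Let Assumption 2 hold on $\mathcal Y_{-m}$. Let $v_c(t)$ be Lipschitz with $|v_c|\le\bar v_c$ and $|\dot v_c|\le\bar v_c^d$, and choose

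$$0<\gamma<\frac{km}{L_0(W+km)+\bar v_c^d}.\tag{27}$$

For every $c_0>0$, there is $c_D\ge0$ with the following property. If $\eta_0\le c_0$ and $d(y(0))\ge D_s+c_D$, then the closed-loop solution is unique, exists for all $t\ge0$, and satisfies $d(y(t))>D$.

*Proof.* We follow the small-gain argument of [1, Theorem 1 and Lemma 1], applying its last step to individual obstacle points. By Theorem 1, there is a unique maximal solution in $\{d>D\}$. Along it,

$$|\dot v_*|\le L_0(W+|\tilde v|)+\bar v_c^d\quad\text{almost everywhere}.$$

Condition (27) gives $\gamma L_0<1$ and

$$c_3:=\frac{\gamma(L_0W+\bar v_c^d)}{1-\gamma L_0}<km.$$

By (26), the function $\phi=[|\tilde v|-c_3]^+$ satisfies $\phi\le c_1(c_0+W)e^{-c_2t}+L_0\,h*\phi$. Choose $\mu\in(0,c_2]$ with $L_0\int_0^\infty e^{\mu t}h(t)\,dt<1$. Taking suprema of $e^{\mu t}\phi(t)$ over compact intervals gives $\phi(t)\le c_4e^{-\mu t}$, with $c_4$ uniform over $\eta_0\le c_0$.

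By (4), every $o\in\mathcal O$, whether visible or not, satisfies $\dot r_o\ge-k(r_o-D_s)-|\tilde v|$. Integrating and taking the infimum over $o$ yields

$$d(y(t))-D_s\ge c_De^{-kt}-\chi(t)-\frac{c_3}{k},\qquad \chi=c_4\,e^{-k(\cdot)}*e^{-\mu(\cdot)}.$$

Put $\epsilon=(m-c_3/k)/2>0$. Since $\chi(t)\to0$, the number $c_D=\sup_{t\ge0}e^{kt}[\chi(t)-\epsilon]^+$ is finite. With this choice, $d(y(t))\ge D+\epsilon$. The closed loop is a linear system driven by the bounded signal $v_*$, so it has no finite escape time. The solution is therefore global. ∎

**Remark 3.** Let $\mathcal O$ be any compact planar set, and let $D_0>0$ be a prescribed safety distance with $\bar v_c<k(D_B-D_0)$. Proposition 1(c) allows us to choose $D_0\le D<D_s$, with $D_s$ arbitrarily close to $D_0$, such that Theorem 3 applies. The resulting bound on $\gamma$ depends on the obstacles through these choices and through $s$ and $W$.

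## IV. Sharpness of the Speed Limit and of the Dimension

In this section, $n\ge2$ and $0<\delta<D_B-D_s$. We first identify the limit of $\rho$ under refinement of the basis. For $y\in\mathcal Y_\delta$, let $\rho_\infty(y,v_c)$ be the projection of $v_c$ onto the set defined by

$$|\nu|\le V,\qquad |\nu+\kappa l_o|\le R_o=\kappa+k(r_o-D_s)\quad\text{for all }o\in\mathcal O.\tag{28}$$

A similar intersection of balls is proposed in [7, Section III-C].

**Proposition 3.** For every normalized independent positive-spanning matrix with $c_A$ sufficiently close to one,

$$|\rho(y,v_c)-\rho_\infty(y,v_c)|\le C_1\sqrt{1-c_A},\qquad y\in\mathcal Y_\delta,\quad |v_c|\le\bar v_c,$$

where $C_1$ is independent of the matrix and of $\mathcal O$.

The proof is in Appendix A. We say that a controller has a *square-root singularity* on $\mathcal Y_\delta$ if there are $c,C_2>0$ with the following property. For every small $z>0$, there are two positions in $\mathcal Y_\delta$ at distance $C_2z^2$ and a common command $|v_c|\le\bar v_c$ for which the outputs differ by at least $cz$. Such a controller is not Lipschitz, nor Hölder continuous with any exponent above $1/2$.

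**Theorem 4.** In each case below, $\rho_\infty$ has a square-root singularity on $\mathcal Y_\delta$ for an obstacle set of the stated size.

(a) $n\ge2$ and $\bar v_c>V$: one point.

(b) $n=2$ and $\min\{\bar v_c,V\}>k\sqrt{k_L^2+(k_L+\delta)^2}$: two points.

(c) $n\ge3$ and $\min\{\bar v_c,V\}>2k\delta$: three points.

For these sets, there is $c'>0$ such that the Lipschitz constant of $\rho$ on $\mathcal Y_\delta$ is at least $c'(1-c_A)^{-1/2}$ for every basis with $c_A$ sufficiently close to one. In cases (a) and (c), the direct controller $\rho_0$ also has a square-root singularity for a set of the stated size.

*Proof.* We verify the conditions of Lemma 2 in Appendix B. Each example has a base velocity $\nu^0$ with $|\nu^0|<\bar v_c$, and we choose $\mu>0$ such that $|\nu^0+\mu e_1|<\bar v_c$. In (a) and (b), take

$$y=xe_1,\qquad v_c=\nu^0+\mu e_1+ze_2.$$

The constraints then do not depend on $z$. If a ball of radius $R$ has outward normal $e_1$ at $\nu^0$, the projection of $v_c$ onto it has $z$-derivative

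$$\frac{R}{R+\mu}\,e_2\tag{29}$$

at $z=0$. For a half-space, the derivative is $e_2$.

*1) A point entering the sensing range.* Let $\mathcal O=\{D_Be_1\}$ and $\nu^0=Ve_1$. The first constraint function is $|\nu|-V$. The second is

$$|\nu+\kappa e_1|-\kappa-V+kx\quad\text{for }\rho_\infty,\qquad e_1^T\nu-V+kx\quad\text{for }\rho_0.$$

The $x$-derivatives of the two constraints are $0$ and $k$. Their radii differ, so the derivatives (29) differ. Lemma 2 proves (a).

*2) One point ahead and one behind.* For $\delta'>\delta$ and $0\le\psi<\pi/2$, place obstacles at $r_\pm l_\pm$, where

$$l_\pm=(\pm\cos\psi,\sin\psi)^T,\qquad r_-=D_s+\delta',\qquad r_+=r_-+2k_L\cos\psi.$$

The radii in (28) are $R_-=\kappa+k\delta'$ and $R_+=R_-+2\kappa\cos\psi$. At $y=0$, both discs have outward normal $e_1$ at

$$\nu^0=R_-e_1-\kappa l_-=R_+e_1-\kappa l_+,\qquad |\nu^0|^2=\kappa^2+R_-^2+2\kappa R_-\cos\psi.$$

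Under (b), taking $\delta'$ close to $\delta$ and $\psi$ close to $\pi/2$ gives $|\nu^0|<\min\{\bar v_c,V\}$. The speed cap is then inactive.

For the constraint functions $g_\pm=|\nu+\kappa l_\pm|-R_\pm$, with directions and radii evaluated at $y$, equation (1) gives

$$\partial_xg_+-\partial_xg_-=2k\cos\psi+\kappa\sin^2\psi\Big(\frac1{r_-}-\frac1{r_+}\Big)>0$$

at the base point. Since $R_+\ne R_-$, Lemma 2 proves (b).

*3) Three points coplanar with the robot.* With $p_o=k(r_o-D_s)$, the point constraints of both controllers take the form

$$l_o^T\nu+\frac\varepsilon2|\nu|^2-p_o-\frac\varepsilon2p_o^2\le0,\tag{30}$$

where $\varepsilon=0$ for $\rho_0$ and $\varepsilon=1/\kappa$ for $\rho_\infty$. Choose $2k\delta<u<\min\{\bar v_c,V\}$ and put $\nu^0=ue_1$. Let $\alpha_1=1$ and $\alpha_2=1/2$, and define $p_i>0$ and $r_i$ by

$$p_i+\frac\varepsilon2p_i^2=\alpha_iu+\frac\varepsilon2u^2,\qquad r_i=D_s+p_i/k.$$

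Then $u/2\le p_2<p_1=u$. Place the obstacles at

$$r_1e_1,\qquad r_2\Big(\frac12e_1\pm\frac{\sqrt3}2e_2\Big),$$

and take $y=xe_1+ze_3$ and $v_c=(u+\mu)e_1$. The origin is interior to $\mathcal Y_\delta$, and the speed cap is inactive at $\nu^0$.

By reflection symmetry, the optimizer lies in the plane spanned by $e_1$ and $e_3$. On this plane, the two symmetric points give the same constraint. Let $g_1,g_2$ be the two remaining functions in (30), restricted to the plane and divided by $\alpha_i+\varepsilon u$. At the base point, $g_i=0$, $\nabla_\nu g_i=e_1$, $\partial_zg_i=0$, and

$$\partial_xg_i=\frac{k\alpha_i(1+\varepsilon p_i)-u(1-\alpha_i^2)/r_i}{\alpha_i+\varepsilon u}.$$

Thus $\partial_xg_2<k=\partial_xg_1$.

Let $\nu^i$ be the projection onto constraint $i$ alone, and let $\omega$ be its multiplier in the form (30). At the base point, $\omega=\mu/(\alpha_i+\varepsilon u)$. The $e_3$-component of the optimality condition is $(1+\varepsilon\omega)e_3^T\nu^i=\omega z/r_o$. Hence

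$$\partial_z(e_3^T\nu^i)=\frac{\mu}{r_i(\alpha_i+\varepsilon u+\varepsilon\mu)}.$$

These two values differ because $r_2<r_1$ and $\alpha_2<\alpha_1$. Lemma 2 proves (c).

*4) Finite bases.* In the definition of the singularity of $\rho_\infty$, choose $z=(4C_1/c)\sqrt{1-c_A}$. By Proposition 3, the two values of $\rho$ differ by at least $cz/2$. Their difference quotient is at least $c/(2C_2z)$, as claimed. ∎

If $\bar v_c>V_\delta$ in the plane, then case (a) or case (b) applies. For the basis (15), $(1-c_A)^{-1/2}$ is of order $n_L$. This completes the proof of Theorem 2(a).

**Remark 4.** Case (b) is caused by the regularization, which lets a point behind the robot restrict forward velocities. Two different points can then produce the same active normal while moving it at different rates. When $\bar v_c<V$, the direct controller is Lipschitz on the same example by Theorem 1.

**Remark 5.** The threshold (16) is exact over all closed obstacle sets. We do not claim that it is exact under Assumption 1. All three singularities nevertheless occur under that assumption with $D_o>2D_s$. Case (a) has only one obstacle. In (b), one can take $\psi=0$ when $\min\{\bar v_c,V\}>k(2k_L+\delta)$, and the points are then more than $2(D_s+k_L)$ apart. In (c), all mutual distances are at least $r_2\ge D_s+u/(2k)$, which exceeds $2D_s$ if the speed bounds permit $u>2kD_s$.

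## V. Conclusions

In the plane, the geometry of range measurements can replace linear independence of the active constraints. Under uniform strict feasibility and below the sensing speed cap, the unmodified scan QP is Lipschitz for arbitrary closed obstacles, and it can be used in a convolution-based small-gain design. At a positive clearance, the positive-basis controller can be refined with a bounded worst-case Lipschitz constant below the threshold (16), and not above it. Neither property extends to general obstacles in three dimensions. The borderline speed $\bar v_c=V_\delta$, moving obstacles, measurement errors, and sensors with finitely many rays are not treated here.

## Appendix A. Proofs of the Propositions

Proposition 2 is proved first because Proposition 1 uses it.

### A. Proof of Proposition 2

If $d\ge D'$, then $\nu_0=0$ and both range functions are at least $D'$, which gives (17). Suppose that $D\le d<D'$.

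For a point $o$ of the nearest obstacle, convexity gives $r_ol_o^T\underline l\ge d$. Therefore

$$r_o\ge d+r_o(1-l_o^T\underline l)\ge d+\frac D2|l_o-\underline l|^2.$$

By the Cauchy–Schwarz inequality, it follows that

$$r_o+k_L(1-a^Tl_o)\ge d+\frac D2|l_o-\underline l|^2+\frac{k_L}2|a-l_o|^2\ge d+\frac{Dk_L}{D+k_L}(1-a^T\underline l).$$

Points of other obstacles satisfy $r_o\ge D_o-d\ge2D'-d$, and also $D_B\ge2D'-d$. Since $D'-d\le\lambda$ and $1-a^T\underline l\le2$, both alternatives yield

$$\beta(a)\ge k(d-D_s)+k(D'-d)(1-a^T\underline l)-\epsilon.$$

Subtracting $a^T\nu_0=k(d-D')a^T\underline l$ gives (17). When $d<D_s$, subtracting $a^T\rho_s=k(d-D_s)a^T\underline l$ gives (18). ∎

### B. Proof of Proposition 1

Nonexpansiveness of the projection gives $|\rho_0(y,v_c)|\le|v_c|+\operatorname{dist}(0,K(y))$.

(a) Here $F(y,0)\le-k\delta$, so $\nu_0=0$ suffices.

(b) The hypotheses imply $D'>D_s$ in the first alternative of Proposition 2. By (17), $K(y)$ contains the disc of radius $s$ about $\nu_0$. Hence $F(y,\nu_0)\le-s$ and $|\nu_0|\le V-s$. Also $\rho_s\in K(y)$: this follows from (18) if $d<D_s$ and is immediate otherwise. Take $W=\max\{\bar v_c+km,\ V-s\}$.

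(c) Call $y\notin\mathcal O$ critical if it lies in the convex hull of its nearest obstacle points. For a compact planar set, the values of $d$ at critical points form a Lebesgue null set [15], [16]. Choose $D_s$ outside that set.

The function $\sigma(y)=-\min_{|\nu|\le V}F(y,\nu)$ is continuous on $\{d>0\}$ by (2). Taking $\nu=0$ shows that it is positive when $d>D_s$ and equals $V$ when $d\ge D_B$.

Suppose that $d(y)=D_s$. Separation and compactness give a unit vector $w$ and $c>0$ such that $l_o^Tw\le-c$ whenever $r_o\le D_s+c$. Then

$$F(y,\tau w)\le\max\{\tau-V,\ -\tau c,\ \tau-kc\}<0$$

for small $\tau>0$. Thus $\sigma>0$ on the compact set $\{D_s\le d\le D_B\}$. By compactness, there is $s>0$ such that $\sigma\ge s$ on $\mathcal Y_{-m}$ for all sufficiently small $m$.

For such $y$, choose $\nu_0$ with $F(y,\nu_0)\le-s$, so that $|\nu_0|\le V-s$. Since $F(y,0)\le km$, convexity gives $\frac{km}{s+km}\nu_0\in K(y)$. Hence $W=\max\{\bar v_c+Vkm/s,\ V-s\}$ satisfies Assumption 2 for small $m$. ∎

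### C. Proof of Proposition 3

On $\mathcal Y_\delta$, we have $b_j=\beta_j$. The sets (6) and (28) are the zero sublevel sets of

$$F_L=\max_j(a_j^T\nu-\beta_j),\qquad F_\infty=\max\Big\{|\nu|-V,\ \sup_o\big(|\nu+\kappa l_o|-R_o\big)\Big\}.$$

For every vector $w$, the spanning property gives $c_A|w|\le\max_ja_j^Tw\le|w|$. Moreover,

$$0\le(1-a_j^Tl_o)-[c_A-a_j^Tl_o]^+\le1-c_A.$$

By (5), $F_L-F_\infty=O(1-c_A)$ uniformly for bounded $\nu$. For $c_A\ge1/2$, both sets lie in the ball of radius $2V$. Since $F_\infty(0)\le-k\delta$, Lemma 1 gives the result. ∎

## Appendix B. Two Lemmas on Projections

The first lemma is a standard square-root perturbation estimate; compare [14].

**Lemma 1.** Let $F,F'$ be finite convex functions whose zero sublevel sets lie in the ball $|\nu|\le R$, and let $|v_c|\le R$. Suppose that $F(\nu_0)\le-s<0$ for some $\nu_0$, and that $|F-F'|\le\epsilon\le s$ on the ball. Then the projections $\nu,\nu'$ of $v_c$ onto the two sets satisfy

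$$|\nu-\nu'|^2\le8R^2\epsilon/s.$$

*Proof.* Put $\tau=\epsilon/s$. By convexity of $F$, the map $w\mapsto(1-\tau)w+\tau\nu_0$ sends each set into the other. It moves their points by at most $2R\tau$. The variational inequality for projections therefore gives

$$(v_c-\nu)^T(\nu'-\nu)\le4R^2\tau,\qquad (v_c-\nu')^T(\nu-\nu')\le4R^2\tau.$$

Adding these inequalities proves the claim. ∎

The second lemma isolates the mechanism behind counterexamples of Robinson's type [4], [7, Example 2].

**Lemma 2.** Consider the projection of $v_c=\nu^0+\mu e_1+zv'$, where $\mu>0$ and $v'$ is fixed, subject to $g_i(x,z,\nu)\le0$ for $i=1,2$. The $g_i$ are convex in $\nu$ and smooth near the base point $(0,0,\nu^0)$, where $g_i=0$ and $\nabla_\nu g_i=e_1$. Further convex constraints are allowed if they hold strictly near the base point.

Let $\nu^i(x,z)$ be the projection subject to $g_i\le0$ alone. Suppose that, at the base point,

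$$\partial_xg_1\ne\partial_xg_2,\qquad \partial_zg_1=\partial_zg_2,\qquad \partial_z\nu^1\ne\partial_z\nu^2.$$

Then there are $M,c>0$ such that the full projections at $(Mz^2,z)$ and $(-Mz^2,z)$ differ by at least $cz$ for all small $z>0$.

*Proof.* Since $\mu>0$, the implicit function theorem applied to the optimality conditions shows that each $\nu^i$ is smooth near the origin, with $\nu^i(0,0)=\nu^0$ and $g_i(x,z,\nu^i)=0$. Label the constraints so that $\sigma=\partial_xg_2-\partial_xg_1>0$. Taylor expansion of $g_2-g_1$ gives

$$g_2(x,z,\nu^1)=\sigma x+O(x^2+z^2),\qquad g_1(x,z,\nu^2)=-\sigma x+O(x^2+z^2).$$

Choose $M$ large and then $z$ small. At $x=-Mz^2$, the point $\nu^1$ satisfies all constraints and is therefore the full projection. At $x=Mz^2$, the same holds for $\nu^2$. Their difference is $(\partial_z\nu^2-\partial_z\nu^1)z+O(z^2)$. ∎
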